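# Full Fisher Rank Is Neither Sufficient nor Necessary for Hamming-Weight Preserving Data Loaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit of Reconfigurable Beam Splitter (RBS) gates on $n$ qubits, used in Hamming weight $k$, outputs real unit vectors of dimension $d=\binom nk$. Data loaders of this kind have been designed by requiring the Quantum Fisher Information Matrix (QFIM) to have rank $d-1$. We ask what this rank says about the worst-case loading error.

First, for every $4\le k\le n-4$, we construct a circuit with $d-1$ gates and rank $d-1$ whose outputs all have overlap $O(d^{-\gamma})$ with one explicit target, where $\gamma>0$ is an absolute constant. Second, for every $3\le k\le n-3$, we construct a single circuit with $O(d\log(1/\varepsilon)/\log d)$ RBS gates and no ancillas that loads every vector to error $\varepsilon$. At fixed error, its rank is a vanishing fraction of $d$. For $\varepsilon\ge1/d$, both its size and its rank are optimal up to a constant factor. The same method prepares arbitrary $n$-qubit states to fixed error with $O(2^n/n)$ gates and no ancillas.

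## 1 Introduction

Amplitude encoding stores a classical vector in the amplitudes of a quantum state. Hamming weight (HW) preserving circuits do this within the span of the bit strings of weight $k$. For $k=1$, explicit loaders made of RBS gates are known [2]. For larger $k$, Monbroussou et al. [1] add or remove RBS gates under the guidance of the QFIM rank, and then train the angles to approximate the data. They treat rank $d-1$ as evidence that every vector can be loaded.

The rank measures the dimension of the set of outputs. A loader is judged by the distance from that set to the target. This work asks how far apart these two quantities can be. How badly can a circuit of full rank load, and how small can the rank of a good loader be?

Informally, the answers are as follows. Full rank is compatible with a target that is almost orthogonal to every output, because the rank cannot distinguish a loader from a procedure that succeeds with tiny probability. Conversely, rank $\Theta(d/\log d)$ is enough for any fixed accuracy, because one RBS gate rotates many planes and its angle can be made to carry $\Theta(\log d)$ bits of data.

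Section 2 fixes the setting. Section 3 treats full rank without loading, and Section 4 treats loading without full rank. The proofs are in the appendices.

### Related work

The rank of the Jacobian or of the QFIM is a standard measure of expressivity and overparametrization [3, 4, 5]. Its local nature is recognized [6, 7]. In particular, Stergiou and Sawaya [6] warn that a minimal HW-preserving circuit of full rank may miss some states. Small examples where the gate order prevents exact preparation appear in coupled cluster theory [8]. For circuits that parametrize a whole group, Wierichs, Kottmann and Killoran [9] state a conjecture under which full rank implies surjectivity. We know of no earlier full-rank family whose best overlap with a target tends to zero.

Exact preparation of weight-$k$ states takes $O(kd)$ elementary gates without ancillas [10, 11], and $O(d)$ gates with ancillas [12, 13]. For general $n$-qubit states, Rosenthal [14] reaches error $\varepsilon$ with $O(2^n\log(1/\varepsilon)/n)$ gates from a finite set, using exponentially many ancillas. Without ancillas, that size is impossible for a finite gate set [15, §4.5.4]. We obtain it with continuous angles, no ancillas, and gate positions that do not depend on the data.

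Several tools are borrowed. Our first construction uses heralded remote state preparation [16]. The second uses the coin-weighing matrices of Lindström [17] and Cantor and Mills [18], in a polynomial form close to Bshouty's [19]. It also uses Lupanov's idea of sharing a small table among many inputs [20], the control technique of Barenco et al. [21], and Gray-code multiplexing [22]. Lower bounds by covering arguments go back to Knill [23].

## 2 Data loaders and the QFIM rank

### 2.1 RBS circuits

We identify a bit string with the set $S\subseteq[n]$ of its ones, which we call particles. Let $\mathcal H_k$ be the real span of the strings of weight $k$. Write $\hat n_u$ for the occupation of qubit $u$, and set
$$Z_u=1-2\hat n_u,\qquad Z_Y=\prod_{u\in Y}Z_u,\qquad L_{uv}=\sigma_u^+\sigma_v^--\sigma_v^+\sigma_u^-,$$
where $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. The RBS gate on qubits $u,v$ is $e^{\theta L_{uv}}$. Any two qubits may share a gate.

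**Definition 1 (RBS circuit and rank).** An RBS circuit consists of an initial string of weight $k$ and a list of RBS gates, each with its own angle. Its output is denoted by $\psi(\boldsymbol\theta)\in\mathcal H_k$. Its *rank* is the maximum over $\boldsymbol\theta$ of the rank of its QFIM.

Since $\psi$ is a real unit vector, the QFIM equals $4J^\top J$, where $J$ is the Jacobian of $\psi$. The rank is therefore at most $d-1$, and it is attained almost everywhere [1, Theorem 1].

**Definition 2 ($\varepsilon$-loader).** An RBS circuit is an *$\varepsilon$-loader* if, for every unit vector $y\in\mathcal H_k$, some $\boldsymbol\theta$ satisfies $\|\psi(\boldsymbol\theta)-y\|\le\varepsilon$.

Flipping all qubits exchanges the weights $k$ and $n-k$ and negates each $L_{uv}$. In proofs we therefore assume $k\le n/2$, and we use
$$2^k\le d\le(e\rho)^k,\qquad \rho=n/k. \tag{1}$$
All implied constants are absolute.

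### 2.2 Blocks and pruning

For a set $W$ of qubits, let
$$\mathcal G(W)=\prod_{j=0}^{|W|}SO\!\left(\tbinom{|W|}{j}\right)$$
be the group that rotates each weight sector of $W$ independently and acts trivially on the other qubits.

**Lemma 1 (Universal blocks).** For every $W$, there is a list of RBS gates inside $W$ whose product ranges over all of $\mathcal G(W)$ as the angles vary.

We call such a list a *block on $W$*.

**Lemma 2 (Pruning).** From a circuit of rank $r$ one can delete gates so that exactly $r$ remain, each raising the rank of the preceding prefix by one. The Zariski closure of the set of outputs is unchanged.

Both lemmas are proved in Appendix A. Deleting a gate amounts to setting its angle to zero, so pruning creates no new outputs.

For $k=1$, the rank test is exact. Call the initially occupied qubit reached, and let each gate that touches a reached qubit make both of its qubits reached. Once two qubits are reached, induction shows that the outputs fill the unit sphere on the reached qubits. So either the rank is $d-1$ and every vector is loaded exactly, or some basis state is orthogonal to all outputs. The next two sections show that both implications fail at higher weight.

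## 3 Full rank without loading

**Theorem 1 (Full rank is not sufficient).** There is a constant $\gamma>0$ with the following property. For all $4\le k\le n-4$, there exist an RBS circuit with exactly $d-1$ gates and rank $d-1$, and a unit vector $y\in\mathcal H_k$, such that
$$\max_{\boldsymbol\theta}|\langle y,\psi(\boldsymbol\theta)\rangle|=O(d^{-\gamma}).$$

The global minimum of the loss $\|\psi(\boldsymbol\theta)-y\|^2$ is thus $2-O(d^{-\gamma})$. At half filling, the overlap is exponentially small in $n$. By Lemma 2, the circuit can be chosen so that every gate passes the acceptance test of Algorithm 1 in [1]. Algorithm 2 in [1] returns it unchanged.

The decay is optimal up to the value of $\gamma$. In a circuit of full rank, no amplitude vanishes identically. Every string is therefore joined to the initial string by a history in which each gate either moves a particle or does not. Angles in $\{0,\pi/2\}$ realize that history, so every string is an output up to sign. Every target then has overlap at least $d^{-1/2}$ with some output.

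### 3.1 A circuit with a narrow bus

Choose disjoint sets of qubits $C_1,C_2$ of size $c$, sets $M_1,M_2,P_1,P_2$ of size $s$, and a *bus* $B$ of size $t$. Put
$$C=C_1\cup C_2,\qquad W_i=C_i\cup M_i,\qquad E=[n]\setminus(W_1\cup W_2\cup B).$$
Thus $E$ contains $P_1$ and $P_2$. The initial string has $C$ and $B$ empty. The circuit has four stages.

| Stage | Blocks, in order | Intended use |
|---|---|---|
| 1 | $M_1\cup P_1$, then $M_2\cup P_2$ | entangle each $M_i$ with $P_i$ |
| 2 | $E\cup B$ | steer the state of $M_1\cup M_2$ and signal success on $B$ |
| 3 | $W_1\cup B$, then $W_2\cup B$, then $W_1\cup B$ | on success, decode $M_i$ into $C_i$ |
| 4 | $[n]\setminus C$ | complete the state |

All angles are free, so the circuit is not restricted to its intended use. It still cannot create much entanglement between $C_1$ and $C_2$. Let $h=\lfloor\min(c,k)/2\rfloor$ and $D=\binom ch$. Fix a bijection $X\mapsto X'$ between the $h$-subsets of $C_1$ and those of $C_2$, and a set $Y$ of $k-2h$ qubits outside $C$. The target is
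$$y=D^{-1/2}\sum_{X\subseteq C_1,\ |X|=h}|X\cup X'\cup Y\rangle. \tag{2}$$
As classical data, this is a normalized identity matrix padded with zeros.

**Lemma 3 (Overlap bound).** For all angles, $|\langle y,\psi(\boldsymbol\theta)\rangle|\le16^t/\sqrt D$.

### 3.2 Heralded loading gives full rank

Let $\mathcal K_i$ be a family of $m$ subsets of $M_i$, called codewords. Consider a weight-$k$ string that has $C$ empty and a codeword in each $M_i$. We call it *flagged* if its bus is nonempty and *idle* otherwise.

**Lemma 4 (Heralding criterion).** Assume that stage 1 can prepare
$$m^{-1/2}\sum_{x\in\mathcal K_i}|x\rangle_{M_i}|x^*\rangle_{P_i}\qquad(i=1,2),$$
where the strings $x^*$ are distinct. Assume also that stage 3 can be set to an operator $V$ such that:

1. $V$ fixes every idle string up to sign;
2. every $\Psi\in\mathcal H_k$ supported on strings with $C$ nonempty equals $FV\Phi$, for some $F\in\mathcal G([n]\setminus C)$ and some $\Phi$ supported on flagged strings.

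Then every unit vector whose component with $C$ nonempty has norm less than $1/m$ is an output. In particular, the rank is $d-1$.

Appendix B proves both lemmas and chooses the sizes so that Lemma 4 applies while the bound of Lemma 3 is small. When $k$ is proportional to $n$, a bus of one qubit suffices.

## 4 Loading without full rank

**Theorem 2 (Optimal size and rank of approximate loaders).** Let $3\le k\le n-3$ and $0<\varepsilon\le1/2$. The least number of gates of an $\varepsilon$-loader and the least rank of an $\varepsilon$-loader are both
$$\Theta\!\left(d\,\min\left\{1,\frac{\log(1/\varepsilon)}{\log d}\right\}\right).$$

Every gate is counted, including those whose angles do not depend on the data. In particular, $o(d)$ gates suffice whenever $\varepsilon=d^{-o(1)}$. The outputs of such a loader have measure zero in the sphere.

The saving comes from the periodicity of rotations. If a plane is rotated by many commuting gates, its total angle is a sum of their angles modulo $2\pi$. Different planes can see different sums, and these can be controlled almost independently even when the planes outnumber the angles.

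**Lemma 5 (Many angles from few).** For $N\ge2$ and $0<\delta\le1/2$, there is a matrix $A\in\{0,1\}^{N\times p}$ with
$$p=O\!\left(N\min\left\{1,\frac{\log(1/\delta)}{\log N}\right\}\right)$$
such that, for every $\varphi\in\mathbb R^N$, some $\boldsymbol\theta\in\mathbb R^p$ puts every entry of $A\boldsymbol\theta-\varphi$ within $\delta$ of $2\pi\mathbb Z$.

The proof is in Appendix C. Selecting the planes that a column of $A$ should rotate is expensive, so our loader reuses each selection for many independent parts of the data. Appendix D gives this construction and the matching lower bound. The angles are computed directly, without training.

The method also applies to circuits that do not preserve the HW, as shown in Appendix E.

**Corollary 1 (General states).** For $0<\varepsilon\le1/2$, there is a circuit of $O(2^n\log(1/\varepsilon)/n)$ CNOT gates and one-qubit rotations on exactly $n$ qubits whose angles can be set to prepare any $n$-qubit state to error $\varepsilon$, up to a global phase.

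## 5 Discussion

For $4\le k\le n-4$, the two theorems settle what the rank can certify about worst-case loading. A rank below the order given in Theorem 2 rules out error $\varepsilon$. No value of the rank, including the maximal one, guarantees an overlap bounded away from zero. A loader designed by a rank test therefore needs a separate global argument. Theorem 1 also shows that the analogue for states of the conjecture in [9] is false, although it does not decide that conjecture for groups.

The short loaders need only moderate precision. Rounding each of $p$ angles to within $\varepsilon/p$ moves the output by at most $\varepsilon$, so $O(\log(d/\varepsilon))$ bits per angle suffice.

The results are asymptotic, their constants are not optimized, and the constructions use all-to-all connectivity. We leave open $k=2$ in both theorems and $k=3$ in Theorem 1. We also do not know whether a full-rank circuit can be far from most uniformly random targets, or whether the failure in Theorem 1 occurs when gates are proposed in a fixed cyclic order.

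## References

[1] L. Monbroussou, E. Z. Mamon, J. Landman, A. B. Grilo, R. Kukla, E. Kashefi. Trainability and expressivity of Hamming-weight preserving quantum circuits for machine learning. *Quantum* 9, 1745 (2025).

[2] S. Johri et al. Nearest centroid classification on a trapped ion quantum computer. *npj Quantum Inf.* 7, 122 (2021).

[3] T. Haug, K. Bharti, M. S. Kim. Capacity and quantum geometry of parametrized quantum circuits. *PRX Quantum* 2, 040309 (2021).

[4] L. Funcke et al. Dimensional expressivity analysis of parametric quantum circuits. *Quantum* 5, 422 (2021).

[5] M. Larocca et al. Theory of overparametrization in quantum neural networks. *Nat. Comput. Sci.* 3, 542 (2023).

[6] A. Stergiou, N. P. D. Sawaya. Universality of quantum gates in particle and symmetry constrained subspaces. arXiv:2605.00979.

[7] V. S. Ngairangbam, M. Spannowsky. Equivalence of maximal and generic reachability for non-universal variational quantum circuits. arXiv:2609.27053.

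[8] F. A. Evangelista, G. K.-L. Chan, G. E. Scuseria. Exact parameterization of fermionic wave functions via unitary coupled cluster theory. *J. Chem. Phys.* 151, 244112 (2019).

[9] D. Wierichs, K. Kottmann, N. Killoran. Unitary synthesis with optimal brick wall circuits. arXiv:2511.16736.

[10] R. M. S. Farias et al. Quantum encoder for fixed-Hamming-weight subspaces. *Phys. Rev. Applied* 23, 044014 (2025).

[11] D. Raveh, R. I. Nepomechie. Deterministic Bethe state preparation. *Quantum* 8, 1510 (2024).

[12] J. Luo, L. Li. Optimal circuit size for fixed-Hamming-weight quantum states preparation. arXiv:2508.17197.

[13] Y. Li, G. Tian, X. He, X. Sun. Preparation of Hamming-weight-preserving quantum states with log-depth quantum circuits. arXiv:2508.14470.

[14] G. Rosenthal. Efficient quantum state synthesis with one query. arXiv:2306.01723.

[15] M. A. Nielsen, I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press (2000).

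[16] C. H. Bennett et al. Remote state preparation. *Phys. Rev. Lett.* 87, 077902 (2001).

[17] B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.* 8, 477 (1965).

[18] D. G. Cantor, W. H. Mills. Determination of a subset from certain combinatorial properties. *Canad. J. Math.* 18, 42 (1966).

[19] N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. *COLT* (2009).

[20] O. B. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofizika* 1, 120 (1958).

[21] A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 3457 (1995).

[22] M. Möttönen, J. J. Vartiainen, V. Bergholm, M. M. Salomaa. Transformation of quantum states using uniformly controlled rotations. *Quantum Inf. Comput.* 5, 467 (2005).

[23] E. Knill. Approximation by quantum circuits. arXiv:quant-ph/9508006.

[24] D. D'Alessandro. Uniform finite generation of compact Lie groups. *Systems Control Lett.* 47, 87 (2002).

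[25] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer (1998).

[26] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131 (1995).

# Appendix

## A Proof of Lemmas 1 and 2

**Proof of Lemma 1.** We apply the commutator argument of [6] to all weights at once. For distinct $u,v,w\notin Y$,
$$[L_{uv},Z_YL_{vw}]=Z_{Y\cup\{v\}}L_{uw}.$$
By induction, the Lie algebra generated inside $W$ contains $Z_YL_{uv}$ for every $Y\subseteq W\setminus\{u,v\}$. Linear combinations of these operators rotate any single pair of strings that differ by moving one particle. Such moves connect all strings of a given weight, so the Lie algebra is that of $\mathcal G(W)$.

If finitely many elements generate the Lie algebra of a compact connected group, every group element is a product of a bounded number of exponentials of their real multiples [24]. Repeating the list of all pairs in $W$ sufficiently often therefore gives a block. ∎

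**Proof of Lemma 2.** Let $X_j\subseteq\mathbb R^d$ be the Zariski closure of the outputs of the first $j$ gates. It is irreducible, because real analytic functions on $\mathbb R^j$ form an integral domain. Its dimension is the rank of that prefix, because a semialgebraic set has the same dimension as its Zariski closure [25, §2.8].

If gate $j$ has generator $L$, then $X_j$ is the closure of $\{e^{\theta L}x:\theta\in\mathbb R,\ x\in X_{j-1}\}$. It thus depends only on $X_{j-1}$ and $L$, and it contains $X_{j-1}$. The new gate adds one column to the Jacobian, so the dimension rises by at most one. If the dimension does not rise, irreducibility gives $X_j=X_{j-1}$, and deleting the gate changes no later closure. Delete all such gates. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 3

Let $\Omega=D^{-1/2}\sum_X|X\rangle|X'\rangle$ on $C$, and let $\Pi=|\Omega\rangle\langle\Omega|\otimes I$. Let $\phi$ be the state after stage 2, and let $V$ be the operator of stage 3. Since $\Pi y=y$ and stage 4 commutes with $\Pi$,
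$$|\langle y,\psi(\boldsymbol\theta)\rangle|\le\|\Pi V\phi\|.$$
After stage 1, the reduced state on $W_1\cup W_2$ is a product $\sigma_1\otimes\sigma_2$. Stage 2 does not touch these qubits, so $\phi$ has the same reduced state.

Insert the string basis of the bus before, between and after the three blocks of stage 3. This writes $V$ as a sum of $16^t$ terms
$$|b'\rangle\langle b|\otimes K_1\otimes K_2,$$
where $K_i$ is a contraction on $W_i$. Let $\tau_i$ be the partial trace of $K_i\sigma_iK_i^\top$ over $M_i$. It is positive semidefinite with trace at most one. Each term then satisfies
$$\big\|\Pi\,(|b'\rangle\langle b|\otimes K_1\otimes K_2)\,\phi\big\|^2\le\langle\Omega|\tau_1\otimes\tau_2|\Omega\rangle=\frac1D\sum_{X,\tilde X}(\tau_1)_{X\tilde X}(\tau_2)_{X'\tilde X'}\le\frac1D,$$
where the last step is the Cauchy–Schwarz inequality. The triangle inequality finishes the proof. ∎

### B.2 Proof of Lemma 4

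Write the desired unit vector as $\Psi+\chi$, where $\chi$ is its component with $C$ empty and $\|\Psi\|<1/m$. Take $F$ and $\Phi$ from condition 2, so that $\|\Phi\|=\|\Psi\|$.

With $x$ ranging over $\mathcal K_1\times\mathcal K_2$, the state after stage 1 and the vector $\Phi$ have the forms
$$\frac1m\sum_x|x\rangle|e_x\rangle,\qquad \Phi=\sum_x|x\rangle|f_x\rangle.$$
The $e_x$ are distinct strings on $E\cup B$ with empty bus. The vector $f_x$ has the same weight as $e_x$ and is supported on strings with nonempty bus.

Define a map $T$ from the empty-bus subspace of $E\cup B$ to its orthogonal complement by $Te_x=mf_x$, with $T=0$ on the other strings. It preserves weight, and its Frobenius norm is $m\|\Phi\|<1$. Its standard dilation
$$\begin{pmatrix}\sqrt{I-T^\top T}&-T^\top\\ T&\sqrt{I-TT^\top}\end{pmatrix}$$
is orthogonal and preserves weight. Scaling $T$ to zero joins it to the identity through such operators, so it belongs to $\mathcal G(E\cup B)$.

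Use this operator in stage 2. The state becomes $\Phi$ plus a combination of idle strings. After $V$ and $F$, it is $\Psi+\chi'$, where $\chi'$ has $C$ empty and $\|\chi'\|=\|\chi\|$.

The equation $\Psi=FV\Phi$ involves only the sectors of $F$ of weight less than $k$. We may therefore change its weight-$k$ sector to make $\chi'=\chi$. The outputs contain a nonempty open subset of the sphere, so the rank is $d-1$ by Sard's theorem. ∎

We will verify the hypotheses of Lemma 4 with two observations.

**(a)** An injective weight-preserving map on some of the strings of $W$ extends to a weight-preserving permutation. After at most one sign change per weight, it belongs to $\mathcal G(W)$. These signs affect neither condition of Lemma 4, so we omit them.

**(b)** Let $\Psi_j$ be the component of $\Psi$ with $j$ particles in $C$. Its Schmidt rank across $C$ is at most $\binom{2c}j$. Given at least that many strings of weight $k-j$ outside $C$, we can choose $F$ so that $F^{-1}\Psi_j$ uses only those strings outside $C$. Different values of $j$ involve different sectors of $F$, so these choices are independent.

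### B.3 Large Hamming weight

Let $10\le k\le n/2$. Take $c=s=\lfloor k/10\rfloor$ and $t=1$. Start with $c$ particles in each $M_i\cup P_i$ and the others in $E\setminus(P_1\cup P_2)$. Every subset $x$ of $M_i$ is a codeword, and $x^*$ is the copy in $P_i$ of its complement. The state required from stage 1 has weight $c$, so Lemma 1 provides it.

In stage 3, exchange the contents of $M_i$ and $C_i$ if the bus is occupied, for $i=1,2$. Set the third block to the identity. Idle strings are fixed.

For $1\le j\le2c$, consider the strings outside $C$ that have both $M_i$ empty, the bus occupied, and $k-j-1$ particles in $E$. They have at least $2c$ particles and at least $2c$ empty qubits in $E$. Their number is therefore at least $\binom{4c}{2c}\ge\binom{2c}j$. By (b), we may take $F^{-1}\Psi$ to use only these strings outside $C$. Then $V^{-1}F^{-1}\Psi$ is supported on flagged strings.

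Lemma 4 gives rank $d-1$. Since $D\ge2^c/(c+1)$, Lemma 3 gives
$$|\langle y,\psi(\boldsymbol\theta)\rangle|\le16\sqrt{c+1}\;2^{-c/2}. \tag{B1}$$

### B.4 Low density

Let $k\ge4$ and $\rho=n/k\ge\rho_0$, where $\rho_0$ is a sufficiently large absolute constant. Particles are now scarce, so the bus will also be used to redistribute them. Take
$$a=\lfloor k/4\rfloor,\quad b=\lceil a/2\rceil,\quad s=\lfloor n/8\rfloor,\quad c=\lceil k\rho^{1/20}\rceil,\quad t=k.$$
Then $|E|\ge n/2$. Start with $2a$ particles in each $M_i\cup P_i$ and the others in $E\setminus(P_1\cup P_2)$. The codewords are the $a$-subsets $x$ of $M_i$, and $x^*$ is the copy of $x$ in $P_i$.

**Counting.** Both $b$ and $a-b+1$ are at least $k/14$. Writing $\binom{\ell}{\le j}=\sum_{i\le j}\binom\ell i$, we have
$$\binom{2c}{\le k}\le(11\rho^{1/20})^k,\qquad\binom{|E|}b\ge(\rho/2)^{k/14},\qquad\binom sa\ge(\rho/4)^{k/14}\binom s{b-1}.$$
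Also $\binom s{\le b-1}\le k\binom s{b-1}$. For large $\rho_0$, it follows that
$$\binom{2c}{\le k}\le\binom{|E|}b,\qquad 2\cdot2^k\binom c{\le k}\binom s{\le b-1}\le\binom sa. \tag{B2}$$

**Choice of $V$.** Call a string $x$ on $W_i\cup B$ *compressible* if $a<|x|\le k$ and it has fewer than $b$ particles in $M_i$. By (B2), we can assign two codewords $w(x),w'(x)$ to every compressible string, with all assigned codewords distinct. Let $B_j$ be the first $j$ qubits of the bus. Using (a), choose three permutations that fix every string of weight at most $a$ and act as follows:

- $\pi_1$ on $W_1\cup B$ and $\pi_2$ on $W_2\cup B$ send each compressible $x$ to $w(x)\cup B_{|x|-a}$;
- $\pi_3$ on $W_1\cup B$ sends each compressible $x$ to $w'(x)\cup B_{|x|-a}$, and fixes all strings $w(x)\cup B_j$.

The prescription for $\pi_3$ is well defined because a codeword has $a\ge b$ particles in $M_1$, so no string $w(x)\cup B_j$ is compressible. It is injective because the assigned codewords are distinct.

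Set $V=(\pi_3\pi_2\pi_1)^{-1}$. An idle string has weight $a$ on each $W_i\cup B$, so $V$ fixes it.

**Choice of $F$.** If $k-j\ge b$, use (b) and (B2) to arrange that the particles of $F^{-1}\Psi_j$ outside $C$ occupy $b$ qubits of $E$ together with $B_{k-j-b}$. If $k-j<b$, let $F$ act as the identity in that sector.

In both cases, every string of $F^{-1}\Psi$ has fewer than $b$ particles in each $M_i$. It also has at least $k-b\ge2a+1$ particles in $W_1\cup W_2\cup B$. We follow such a string through the three permutations.

- Suppose $W_1\cup B$ holds more than $a$ particles. Then $\pi_1$ leaves a codeword $w(x)$ in $W_1$, and $W_2\cup B$ now holds more than $a$ particles. So $\pi_2$ leaves a codeword in $W_2$ and some $B_j$ with $j\ge1$ on the bus. Finally, $\pi_3$ fixes the result.
- Otherwise $\pi_1$ does nothing, and $W_2\cup B$ holds more than $a$ particles. So $\pi_2$ leaves a codeword in $W_2$. Now $W_1\cup B$ holds more than $a$ particles, and $\pi_3$ leaves a codeword in $W_1$ and a nonempty bus.

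The result is flagged in either case, so Lemma 4 gives rank $d-1$.

Here $h=\lfloor k/2\rfloor\ge k/3$, and $D\ge(c/h)^h\ge\rho^{k/60}$. For large $\rho_0$, Lemma 3 and (1) give
$$|\langle y,\psi(\boldsymbol\theta)\rangle|\le16^k\rho^{-k/120}\le\rho^{-k/240}\le d^{-1/480}. \tag{B3}$$

### B.5 Conclusion

If $\rho\ge\rho_0$, use (B3). If $\rho<\rho_0$ and $k\ge10$, then $\log d=O(k)$, so (B1) is $O(d^{-\gamma})$ for an absolute $\gamma>0$. Finitely many pairs $(n,k)$ remain. For these, take one block on $[n]$ and enlarge the implied constant. In every case, Lemma 2 reduces the circuit to $d-1$ gates while keeping its rank and the overlap bound. ∎

## C Proof of Lemma 5

Let $\lambda=\lceil\log_2(2\pi/\delta)\rceil$ and $q=(-2)^\lambda$. If $\lambda\ge\log_2N$, take $A=I$. Otherwise, let $t$ be the least integer with $t2^{t-1}\ge\lambda N$. Then $t\ge\frac12\log_2N$, and minimality gives $2^t=O(\lambda N/\log N)$.

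Index the columns by $a\in\{0,1\}^t$. Index the rows by pairs $(b,j)$, where $b\subseteq[t]$ is nonempty and $0\le j<\lceil|b|/\lambda\rceil$. There are at least $t2^{t-1}/\lambda\ge N$ rows, and we discard the surplus at the end.

Let $b_j$ consist of the first $j\lambda+1$ elements of $b$, and define
$$A_{(b,j),a}=\frac{1-\prod_{i\in b_j}(1-2a_i)}2\prod_{i\in b\setminus b_j}a_i\ \in\{0,1\}.$$
This is a multilinear polynomial in $(a_i)_{i\in b}$ with top coefficient $q^j$. Put $u_b=\sum_a\theta_a\prod_{i\in b}a_i$ for all $b\subseteq[t]$. The map $\boldsymbol\theta\mapsto(u_b)$ is unitriangular, so the $u_b$ may be chosen freely. Moreover,
$$(A\boldsymbol\theta)_{(b,j)}=q^ju_b+\big(\text{a linear combination of the }u_{b'}\text{ with }b'\subsetneq b\big).$$

Choose the $u_b$ in order of increasing $|b|$. At step $b$, each $q^ju_b$ must approximate a known value $\tau_j$ modulo $2\pi$. Start from $u_b=\tau_0$. For $j=1,2,\dots$, change $u_b$ by at most $\pi/|q|^j$ to make $q^ju_b\equiv\tau_j$. All later changes move $q^ju_b$ by at most $\pi/(|q|-1)\le\delta$ in total. ∎

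## D Proof of Theorem 2

The rank never exceeds the number of gates. It therefore suffices to prove the upper bound for gates (D.1–D.4) and the lower bound for the rank (D.5). A family of operators *costs* $p$ if one list of at most $p$ RBS gates realizes all its members.

### D.1 Controlled rotations

Fix qubits $u,v$ and write $L=L_{uv}$. A *spectator function* is a real diagonal operator that does not depend on qubits $u,v$. It commutes with $L$.

Let $Q$ be a spectator function with values in $\{0,1\}$. A *switch for $Q$* is a diagonal sign matrix $\Sigma$ such that $\Sigma L\Sigma=(1-2Q)L$. For every spectator function $F$,
$$e^{FL/2}\,\Sigma\,e^{-FL/2}\,\Sigma=e^{QFL}. \tag{D1}$$
A product of switches is a switch for the sum of their functions modulo 2. If $Q$ is also independent of a third qubit $w$, then
$$e^{\pi QL_{uw}}=(-1)^{Q(\hat n_u+\hat n_w)} \tag{D2}$$
is a switch for $Q$.

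**Lemma D1.** Let $\Gamma_1,\dots,\Gamma_j$ be sets of at most $g$ qubits, all avoiding three distinct qubits $u,v,w$. Let $Q$ indicate that every $\Gamma_i$ holds an odd number of particles. Then $e^{\theta QL_{uv}}$ and a switch for $Q$ each cost $O(gj^2)$.

*Proof.* For $j=1$, the product of the operators $e^{\pi\hat n_iL_{uw}}$ over $i\in\Gamma_1$ is a switch for $Q$. Each factor lies in $\mathcal G(\{i,u,w\})$ and costs $O(1)$ by Lemma 1. Apply (D1) with $F=\theta$.

For $j>1$, split the sets into two halves, so that $Q=Q'Q''$. Apply (D1) with $F=\theta Q'$ and $\Sigma=e^{\pi Q''L_{uw}}$. The induction hypothesis applies to $\Sigma$ with $v$ and $w$ exchanged. The cost satisfies $T(j)\le4T(\lceil j/2\rceil)$, so it is $O(gj^2)$. Equation (D2) supplies the switch for $Q$. ∎

Take the $\Gamma_i$ to be $k-1$ singletons. On $\mathcal H_k$, the resulting operator rotates just one pair of strings that differ by a single move, at cost $O(k^2)$. Any two strings are joined by at most $k$ moves. Conjugating by quarter turns along such a path rotates the plane of any two strings at cost $O(k^3)$. Spherical coordinates now give the following fact.

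**Sparse loading.** For any family of $R$ strings of weight $k$, one circuit with $O(k^3R)$ gates outputs every unit vector supported on that family.

### D.2 Almost all strings lie in boxes

Let $g=2$ if $\rho<2^{28}$. Otherwise, let $g$ be the largest power of two not exceeding $\sqrt\rho$. Divide the qubits into groups of size $g$, leaving fewer than $g$ qubits over. Put $\kappa=\max(3,\lfloor k/10\rfloor)$. A string of weight $k$ is *good* if at least $\kappa$ groups hold exactly one particle, and *bad* otherwise.

**Lemma D2.** There are $O(d^{1-\eta})$ bad strings, for an absolute constant $\eta>0$.

*Proof.* Draw a uniform string one particle at a time. Call a draw a collision if it hits a leftover qubit or a group that is already occupied. Given the past, draw $i$ is a collision with probability at most
$$\frac{i(g-1)}{n-i+1}.$$
With $J$ collisions, at least $k-2J$ groups hold exactly one particle. A bad string thus has $J\ge(k-\kappa+1)/2\ge k/6$.

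If $\rho\ge2^{28}$, each conditional probability is at most $2/\sqrt\rho$. The probability of a bad string is then at most
$$2^k(2/\sqrt\rho)^{k/6}\le\rho^{-k/24}\le d^{-1/48}.$$

If $\rho<2^{28}$, then $\log d=O(k)$, and we may assume $k\ge30$ because only finitely many cases are excluded. A bad string has $J>0.45k$. The variable $J$ is stochastically dominated by a sum of $k$ independent Bernoulli variables with total mean
$$\sum_{i=1}^k\frac{i}{2k-i+1}\le(2\ln2-1)k+1<0.39k+1.$$
Hoeffding's inequality gives probability $O(e^{-\eta'k})$ for an absolute $\eta'>0$. ∎

Given a good string, take its first $\kappa$ singly occupied groups and let each of these particles move freely within its group. The $g^\kappa$ strings obtained form a *box*. These moves preserve the occupation of every group, so the boxes partition the good strings.

Put $\nu=\max(1,\lfloor\kappa/4\rfloor)$ and $\mu=\kappa-2\nu$. Split the $\kappa$ groups of each box into three collections of sizes $\nu,\nu,\mu$. A string of the box is described by the positions $(\alpha,x,z)$ of its particles in these collections. Each of $\alpha$ and $x$ takes $N=g^\nu$ values, and $z$ takes $M=g^\mu$ values. We have
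$$\log N=\Omega(\log d),\qquad k^2N=O(M). \tag{D3}$$
The first estimate follows from (1), since $\nu=\Omega(k)$ and $\log g=\Omega(\log(e\rho))$. For the second, $\mu\ge\nu$ always holds, and $\mu-\nu\ge\kappa/4$ when $\kappa\ge4$.

### D.3 Rotating many planes with few gates

**Lemma D3.** Fix a box, two values $\alpha,\alpha'$ that differ in one group, and $0<\delta\le1/2$. There is a list of
$$O\!\left(MN\min\left\{1,\frac{\log(1/\delta)}{\log d}\right\}\right)$$
gates with the following property. For any prescribed angles $\varphi(x,z)$, it can rotate each plane spanned by $(\alpha,x,z)$ and $(\alpha',x,z)$ through an angle within $\delta$ of $\varphi(x,z)$, while fixing all other strings of weight $k$.

*Proof.* Let $u,v$ be the positions at which $\alpha$ and $\alpha'$ differ, and put $L=L_{uv}$. The strings in question are $K\cup x\cup z\cup\{u\}$ and $K\cup x\cup z\cup\{v\}$, for a fixed set $K$ with $|K|+\nu+\mu+1=k$.

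*Step 1: arbitrary functions of $z$.* Let $Y$ range over the sets that contain at most one qubit of each $z$-group, never its last qubit, and nothing else. There are $M$ such sets.

The restrictions of the $Z_Y$ to the $M$ values of $z$ form a basis of the functions of $z$. Indeed, for one group they span the constants and the indicators of the first $g-1$ positions. The general case is a tensor product. Any function $f(z)$ therefore extends to a spectator function $F=\sum_Y\beta_YZ_Y$.

Let $\Sigma_i$ be a switch for $\hat n_i$ of cost $O(1)$, and put $\Sigma_Y=\prod_{i\in Y}\Sigma_i$. Then
$$e^{FL}=\prod_Y\Sigma_Y\,e^{\beta_YL}\,\Sigma_Y.$$
List the sets $Y$ in a Gray order, so that consecutive sets differ in one group. Adjacent switches cancel except for at most two factors $\Sigma_i$. Thus $e^{FL}$ costs $O(M)$.

Let $Q$ indicate that every $z$-group has odd occupation. By Lemma D1, with $w$ in an $x$-group, a switch for $Q$ costs $O(gk^2)$. This is $O(M)$ by (D3). Hence $e^{QFL}$ also costs $O(M)$, by (D1).

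*Step 2: selecting values of $x$.* Take the $N\times p$ matrix $A$ of Lemma 5, with rows indexed by $x$. For each column $a$, put
$$Q_a=\sum_xA_{x,a}\prod_{i\in K\cup x}\hat n_i\pmod2.$$
Apply Lemma D1 to singletons, with $w$ in a $z$-group, and multiply the resulting switches. This gives a switch for $Q_a$ of cost $O(k^2N)=O(M)$. By (D1) and Step 1, $e^{Q_aQF_aL}$ costs $O(M)$ for any function $f_a(z)$ with extension $F_a$. Multiplying over the columns realizes
$$\exp\Big(\sum_aQ_aQF_a\,L\Big) \tag{D4}$$
at cost $O(pM)$. By (D3), this is the claimed bound.

*Step 3: the action on $\mathcal H_k$.* A string moved by (D4) must contain exactly one of $u,v$, some set $K\cup x$, and at least one particle in each $z$-group. These requirements account for all $k$ particles, so the string lies in one of the specified planes. The plane indexed by $(x,z)$ is rotated through $\sum_aA_{x,a}f_a(z)$. For each $z$ separately, Lemma 5 provides values $f_a(z)$ that achieve the required accuracy. ∎

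### D.4 The upper bound

Write $\alpha$ as a binary word of length $H=\log_2N$ by concatenating the positions in its groups. At level $\ell=1,\dots,H$, pair each word $0^{\ell-1}1\omega$ with $0^{\ell-1}0\omega$. There are $N/2^\ell$ pairs, and the two words of a pair differ in one group. Over all boxes and all $x,z$, these pairs define at most $d/2^\ell$ mutually orthogonal planes.

Given a target $y$, choose operators $U_1,\dots,U_H$ in turn. The operator $U_\ell$ rotates the planes of level $\ell$ so as to clear the amplitudes of $U_{\ell-1}\cdots U_1y$ at the words $0^{\ell-1}1\omega$. The vector $y'=U_H\cdots U_1y$ is supported on the bad strings and on the good strings with $\alpha=0^H$.

This family does not depend on $y$. By Lemma D2 and (D3), it has $O(d^{1-\eta})$ members, after decreasing $\eta$ if necessary. Since $k\le\log_2d$, sparse loading prepares $y'$ exactly with
$$O(k^3d^{1-\eta})=O(d/\log d)$$
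gates.

Now apply $U_H^{-1},\dots,U_1^{-1}$, using Lemma D3 with accuracy $\varepsilon2^{-\ell}$ at level $\ell$. The planes within a level are orthogonal, so the operator-norm error of that level on $\mathcal H_k$ is at most $\varepsilon2^{-\ell}$. The total error is at most $\varepsilon$. The number of gates is
$$O\!\left(\sum_{\ell\ge1}\frac d{2^\ell}\min\left\{1,\frac{\ell+\log(1/\varepsilon)}{\log d}\right\}\right)=O\!\left(d\min\left\{1,\frac{\log(1/\varepsilon)}{\log d}\right\}\right).$$
Only the angles depend on $y$, which proves the upper bound.

### D.5 The lower bound

We use Warren's bound in the following form [26]. A family of $R\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables realizes at most $(8e\Delta R/v)^v$ sign patterns in $\{-,0,+\}^R$.

Consider an $\varepsilon$-loader of rank $r$, necessarily with $r\ge1$, and prune it to $r$ gates by Lemma 2. In the pruned circuit, replace the sines and cosines by independent complex variables. This gives a polynomial map $P:\mathbb C^{2r}\to\mathbb C^d$ of degree at most $r$.

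Pruning preserves the Zariski closure, so every output of the original loader lies in the Zariski closure of the image of $P$. By Chevalley's theorem that image is constructible, and hence its Zariski and Euclidean closures coincide. Every output is therefore a limit of values of $\operatorname{Re}P$, a real polynomial map of degree at most $r$ in $4r$ variables.

Cut $[-2,2]^d$ by a coordinate grid of spacing $\varepsilon/(4\sqrt d)$. This uses $R=O(d^{3/2}/\varepsilon)$ hyperplanes, with $R\ge4r$. Warren's bound shows that the outputs are covered by at most $(2eR)^{4r}$ closed cells of diameter $\varepsilon/4$. The unit sphere is then covered by the same number of balls of radius $5\varepsilon/4$.

By monotonicity of surface area for convex bodies, each ball contains at most a fraction $(5\varepsilon/4)^{d-1}$ of the sphere. Consequently,
$$4r\log(2eR)\ge(d-1)\log\frac4{5\varepsilon}\ge\frac{d-1}2\log\frac1\varepsilon.$$
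Thus $r=\Omega\big(d\log(1/\varepsilon)/\log(d/\varepsilon)\big)$, which is the order stated in Theorem 2. ∎

## E Proof of Corollary 1

We use two facts from [22]. A one-qubit rotation about a fixed axis, with an angle that depends arbitrarily on $j$ control qubits, has a fixed circuit of $O(2^j)$ gates without ancillas. Up to a global phase, every state is prepared by one such $Y$-rotation and one such $Z$-rotation for each $j=0,\dots,n-1$.

Implement these rotations exactly for $j<\max(2,n/2)$. For larger $j$, split the controls into $x$, with $\lfloor j/2\rfloor$ bits, and $z$, with $\lceil j/2\rceil$ bits. Take $A$ from Lemma 5 with rows indexed by $x$ and accuracy $\delta_j=\varepsilon2^{j-n-1}$.

For each column $a$, the operator $\exp(-i\frac\pi2A_{x,a}X)$ on the target qubit takes $O(2^{j/2})$ gates. Conjugation by it negates $Y$ and $Z$ exactly when $A_{x,a}=1$. As in (D1), a rotation through $A_{x,a}f_a(z)$ then takes $O(2^{j/2})$ gates for any function $f_a$. Multiplying over the columns implements the required rotation to error $\delta_j$ with
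$$O\!\left(2^j\,\frac{n-j+\log(1/\varepsilon)}n\right)$$
gates. Summing over $j$ gives $O(2^n\log(1/\varepsilon)/n)$ gates and total error at most $2\sum_j\delta_j\le\varepsilon$. ∎
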